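# Cartridges at the entropy limit: A coding theorem for trained KV caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cartridge is a short KV cache, trained offline, that stands in for a long corpus. In experiments, cartridges memorize text in a small fraction of the usual memory, and independently trained cartridges can be concatenated. We determine what these two abilities cost. Let $H$ be the cross-entropy of the corpus under the frozen model. For any $d$-dimensional head with a linear readout of constant margin and queries in general position, $O(H/d)$ slots reproduce the corpus exactly, up to an additive term that is typically logarithmic. For random sign queries, each stored number needs only $O(1)$ bits, so a KV cache comes within a constant factor of the Shannon limit. Composition adds a second term. To concatenate $M$ independently built cartridges, each holding $n$ tokens of entropy $h=\Omega(1)$ per token, $\Theta(n(h+\log M))$ bits per cartridge are necessary and sufficient. The lower bound holds for every memory architecture.

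## 1 Introduction

Placing $n$ tokens in context costs $2nd$ numbers in each attention head of dimension $d$. Eyuboglu et al. [1] replace these with a short trained cache, which they call a *cartridge*. With next-token training, their cartridges memorize a corpus in $107\times$ less memory. With their Self-Study recipe, cartridges trained on different documents can be concatenated without retraining. Kuratov et al. [2] report a related law for soft prompts: whether a text fits depends on its cross-entropy under the frozen model more than on its length.

Existing theory does not account for these findings. Uniform guarantees for cache compression grow exponentially with the logit range [3, 4]. Constructions for factual recall spend about $\log V$ parameters per fact, where $V$ is the vocabulary size, even on facts that the model can nearly guess [7, 8].

The natural way to reach the cross-entropy is arithmetic coding. But a frozen head cannot run an arithmetic decoder. It computes one softmax and adds one vector to the residual stream. We show that this is enough, in two steps:

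1. **Values supply evidence** (Section 4.1). The frozen logits act as a prior. A token of surprisal $s$ can be brought to the top with $O(s)$ directions from one shared random list.
2. **Keys allocate space** (Section 4.2). We arrange for each slot to serve many prompts, so that each prompt pays only for the directions it needs.

**Results.** We prove three claims. **First**, about $H/d$ slots reproduce any corpus of cross-entropy $H$, with no randomness assumption on the model or the text (Theorem 1). **Second**, for random queries the same order is attained with $O(1)$ bits per number, which is optimal (Theorems 2 and 3). Methods that cannot train the keys can be worse by a factor of $d$ (Proposition 4). **Third**, composing $M$ cartridges costs $\Theta(\log M)$ further bits per token (Theorem 5 and Corollary 6).

## 2 Preliminaries

### 2.1 Related work

**KV cache compression.** Attention coresets of size about $e^\rho\sqrt d/\varepsilon$ serve all queries when logits are bounded by $\rho$ [3, 4]. Cohen [4] measures $\rho\ge24$ in every head of two open models, so these bounds exceed the cache length. Haverbeck et al. [5] characterize the squared output error for sharp attention. Attention Matching [6] selects keys and refits biases and values. All of these approximate the head's output vector, while we ask for the correct decoded tokens.

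**Memorization capacity.** Baum [9] stores $n$ binary labels with about $n/d$ threshold units. Linear memories and MLPs store $n$ facts in about $n$ parameters, up to logarithmic factors [7, 8, 10]. The closest construction is that of Dugan et al. [8], from which we take the margin condition and the idea of decoding from a random low-dimensional subspace. These bounds make no use of a frozen prior. Meyer et al. [11] bound from above what a prompt can memorize. The analysis in [1] treats a linear memory with $m$ keys of coherence at most $1/(m^2(m-1))$, which forces $m\le d$.

**Compressed data structures.** Static functions can be stored near their entropy [12], and near their cross-entropy under a learned model [13]. Those structures supply their own hashing and decoding algorithms. Here the decoder is fixed.

### 2.2 Problem setup

A *corpus* is a list of $n$ distinct prompts with answers $y_1,\dots,y_n$ from a vocabulary of size $V$. A cartridge *reproduces* the corpus if $y_i$ is the unique top-scoring token on prompt $i$, for every $i$.

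> **Example: Text and associative recall.** For a text, prompt $i$ is the first $i-1$ tokens and $y_i$ is the next token. Reproducing the corpus means that greedy decoding regenerates the text. In the recall problem of [1], the prompts are the distinct keys and the answers are their values.

### 2.3 Language models and KV caches

The cartridge occupies one head. It has $p$ *slots*, with keys $z_j\in\mathbb R^d$, values $v_j\in\mathbb R^d$ and scalar biases $\beta_j$. On prompt $i$ the head has query $q_i\in\mathbb R^d$ and output

$$o_i=\frac{N_i+\sum_j e^{q_i\cdot z_j+\beta_j}v_j}{Z_i+\sum_j e^{q_i\cdot z_j+\beta_j}}. \tag{1}$$

The pair $(N_i,Z_i)$ comes from the prompt's own tokens. The head is *idle* if $(N_i,Z_i)=(0,1)$, that is, if it otherwise attends only to a sink. Biases are used in [6]. The cartridges of [1] are *bias-free*, with $\beta_j=0$.

Let $P_i$ be the model's prediction on prompt $i$ when this head outputs zero. The score of token $w$ is

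$$\log P_i(w)+\langle u_w,o_i\rangle . \tag{2}$$

This describes a last-layer head in an attention-only or parallel-block Transformer of any depth. The distributions $P_i$ are arbitrary and positive.

We assume $\|u_w\|\le1$ and a *margin* $\gamma\in(0,1]$: each token $y$ has a unit vector $a_y$ with $\langle u_y-u_w,a_y\rangle\ge\gamma$ for all $w\ne y$. Unit vectors with pairwise inner products at most $1-\gamma$ qualify.

## 3 The information in a corpus

Logarithms are natural. The *surprisal* of answer $i$ is $s_i=-\log P_i(y_i)$. Define

$$H=\sum_i s_i,\qquad k=\sum_i\bigl(1-P_i(y_i)\bigr),\qquad s_*=1+\log n+\max_i s_i .$$

Here $H$ is the cross-entropy, and $k\le\min(n,H)$ is the expected number of errors when answers are sampled from the $P_i$. For text drawn from the model, $s_*=O(\log nV)$ with high probability.

We measure size in slots and in bits. A scheme *uses $B$ bits* if its output always lies in a fixed set of at most $2^B$ cartridges.

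## 4 Constructing cartridges

### 4.1 Values as evidence

Draw Gaussian vectors $g_1,g_2,\dots$ once. Adding a small multiple of $\pm g_t$ to the output, with the sign that favors $y$, reduces the expected odds against $y$ by a constant factor. The odds start at $e^{s}-1$, so about $s$ vectors suffice. No union bound over the vocabulary is needed, because each competitor is weighted by its prior probability.

### 4.2 Keys as an allocator

A slot's logit can be set freely on $d$ independent queries. If we group prompts arbitrarily, however, every group pays for its most surprising member. We give two remedies.

**Trees.** Thin wedges, as in Baum's construction [9], isolate groups of $d-1$ prompts with similar needs. The wedges form a decision tree, which one softmax can evaluate (compare [14]). Removing the most expensive prompts first keeps the cost of fragmentation summable.

**Filters.** Trees need high precision, and they capture attention on unrelated prompts. Our second construction gives each value its own Bloom-like filter [15], made from slots with small integer keys. An answer is then a sparse superposition of values, as in [16]. These slots are almost always silent on other prompts, which permits composition.

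## 5 Results

All proofs are in Appendix A.

### 5.1 Cross-entropy bounds the number of slots

**Theorem 1.** *Let $d\ge2$, and suppose every set of at most $d$ queries is linearly independent. Then the corpus is reproduced by a bias-free cartridge with*

$$p\le \frac{C}{\gamma^2}\left(\frac Hd+s_*\right)$$

*slots, where $C$ is an absolute constant.*

The compression ratio is therefore of order $d$ divided by the per-token loss, so a better frozen model needs a smaller cartridge. The proof also gives the following.

- Only prompts that the model gets wrong contribute to $H$.
- A final RMS normalization is allowed. For the purpose of finding the top token, it only rescales $o_i$ by a known positive factor.
- With $n\log V$ in place of $H$ and $\log V$ in place of each $s_i$, the bound holds for a head in any layer of a pre-norm Transformer with RMS normalization. Here $u_w$ is the direct path from the head to the unembedding. Take $P_i$ uniform and scale up the target outputs until they dominate the other sublayers, whose outputs are bounded.

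### 5.2 Reaching the entropy in bits

In the *random-query model*, the head is idle and the $q_i$ are independent and uniform on $\{\pm1\}^d$, independently of the $(P_i,y_i)$.

**Theorem 2.** *Fix $\gamma$ and $\eta\in(0,1/10]$. There is a constant $C$ for which the following holds in the random-query model, whenever $0<\delta\le1/2$ and $d\ge C\log(ns_*/\delta)$. A randomized polynomial-time algorithm returns, with probability at least $0.99$, a cartridge that reproduces the corpus and has*

$$p\le C\left(\frac{H+k\log(1/\delta)+\delta n}{d}+s_*^2\,\delta^{-\eta}\right)$$

*slots. Each slot is described by at most $Cd$ bits.*

Time is measured in real arithmetic and is polynomial in $n,V,d,s_*$ and $1/\delta$. The parameter $\delta$ controls how often the cartridge responds to unrelated queries. With $\delta=1/2$, the size is $O(H+n+ds_*^2)$ bits.

The converse is the standard counting bound of source coding.

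**Theorem 3.** *Sample the answers from the $P_i$, either autoregressively or independently for fixed prompts. For any fixed set of $2^B$ cartridges,*

$$\Pr[\text{one of them reproduces the corpus and }H\ge B\log2+t]\le e^{-t}.$$

*For fixed prompts whose queries have integer entries bounded by $Q\ge1$, the same bound holds for the set of all real-valued $p$-slot cartridges, with $B=O(pd\log(pdnVQ))$.*

### 5.3 Ablating the trained keys

**Proposition 4.** *Let $V=2$, with uniform $P_i$, uniformly random answers and an idle head. With probability $1-e^{-\Omega(n)}$, reproducing the corpus requires:*

- *more than $n/20$ slots, if the keys must come from a fixed set of $n$ vectors, even with arbitrary biases and values;*
- *more than $n/20$ features, for linear attention with any fixed feature map and any update rule.*

Both alternatives store $\Omega(nd)$ numbers. For constant $\gamma$, Theorem 1 stores $O(n+d\log n)$.

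### 5.4 Composing cartridges

Suppose that $M$ corpora are encoded separately and that their slots are concatenated. The head is not told which corpus a prompt belongs to.

**Theorem 5.**

*(a) Run the algorithm of Theorem 2 independently on $M$ corpora with independent queries, and let failed runs return the empty cartridge. For each prompt, the probability that its own run succeeds but the concatenation answers incorrectly is at most $25M\delta$.*

*(b) Let all $Mn$ triples $(q,P,y)$ be i.i.d., with $M\ge2$. Let $\alpha$ be the best accuracy for predicting $y$ from $(q,P)$. Encode each corpus separately in $B$ bits, in any way. Any decoder that receives the $M$ codes and $(q,P)$ has average accuracy on the stored triples at most*

$$\alpha+\frac{2(B/n+1)}{\log M}+M^{-1/4}.$$

Thus at any fixed number of bits per token, composition eventually falls to the accuracy of a model with no cartridge. Combining the bounds gives the full law.

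**Corollary 6 (coding theorem).** *In the random-query model, let the $(P_i,y_i)$ be i.i.d. with $y_i\sim P_i$ and $\mathbb E\max_wP_i(w)\le0.9$. Put $h=\mathbb Es_i$. Suppose $V,M\le n^{O(1)}$ and $C\log n\le d\le\sqrt n$. Require that a cartridge reproduce its own corpus with probability at least $0.9$, and that the concatenation of $M$ independently built cartridges have accuracy at least $0.95$. For large $n$, the least possible number of bits per cartridge is*

$$\Theta\bigl(n\,(h+\log M)\bigr).$$

*The constants depend only on $\gamma$ and the exponent in $n^{O(1)}$.*

## 6 Discussion and conclusion

A softmax head with a linear readout is an order-optimal decoder for a source code. The memory it needs has two parts: the information the frozen model lacks, and an address that distinguishes one cartridge from the others.

The results have limits. They concern specified prompts, so they address memorization and recall but not Self-Study's generalization to new phrasings. Theorem 1 does not bound numerical precision, and Theorem 2 assumes random queries and an idle head. The constants are too large to predict the measured $107\times$. Finally, our cartridges come from explicit algorithms, and we do not show that gradient descent finds equally small ones.

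## A Theoretical analysis

### A.1 Notation and cited results

We write $\lesssim$ for inequality up to a constant. In A.4 and in the proof of Corollary 6, the constant may depend on $\gamma$ and $\eta$. We use three published results.

**Restricted isometry [17].** Let $A$ be an $N\times D$ matrix of independent signs divided by $\sqrt D$, and let $r\le N$ satisfy $D\ge Cr\log(eN/r)$. With probability at least $1-2e^{-cD}$, every principal submatrix of $AA^\top-I$ of order at most $r$ has norm at most $1/5$.

**Partial coloring [18].** Let $x_0\in[-1,1]^D$, let $f_i\in\mathbb R^D$, and let $t_i\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le D/16$. For $\varepsilon>0$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds $x\in[-1,1]^D$ with $|\langle f_i,x-x_0\rangle|\le t_i\|f_i\|$ for all $i$ and with at least $D/2$ coordinates within $\varepsilon$ of $\pm1$.

**Sign patterns [19].** A family of $m$ real polynomials of degree at most $\Delta$ in $r$ variables has at most $(C\Delta m)^r$ sign patterns.

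### A.2 Queries in general position

Say that $x\in\mathbb R^d$ *corrects* prompt $i$ if $y_i$ is the unique maximizer of (2) when $o_i=x$.

**Lemma 7.** *Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. The probability that no vector in $\operatorname{span}(g_1,\dots,g_b)$ corrects prompt $i$ is at most $\exp(s_i-b\gamma^2/20)$.*

*Proof.* Write $y=y_i$ and $c=\gamma/8$, and take

$$x=c\sum_{t\le b}\operatorname{sign}\langle a_y,g_t\rangle\,g_t .$$

Fix $w\ne y$. The inner product of $u_w-u_y$ with one signed vector is distributed as $-\theta|X|+W$. Here $\theta\ge\gamma$, $X$ is standard normal, and $W$ is an independent centered Gaussian of variance at most $4$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$\mathbb Ee^{c(-\theta|X|+W)}\le\exp\!\left(-c\gamma\sqrt{2/\pi}+\tfrac12c^2\gamma^2+2c^2\right)\le e^{-\gamma^2/20}.$$

The odds against $y$ therefore satisfy

$$\mathbb E\sum_{w\ne y}\frac{P_i(w)}{P_i(y)}e^{\langle u_w-u_y,x\rangle}\le e^{s_i-b\gamma^2/20}.$$

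If $x$ does not correct the prompt, the sum is at least $1$. Apply Markov's inequality. ∎

**Lemma 8.** *Assume the hypothesis of Theorem 1. Let $g_1,g_2,\dots$ be any vectors, and let $x_i\in\operatorname{span}(g_1,\dots,g_{b_i})$ with $b_i\ge0$. There are bias-free cartridges with at most*

$$2+48\left(\max_ib_i+\frac{\sum_ib_i}{d-1}\right)$$

*slots whose outputs $o_i$ are simultaneously arbitrarily close to the $x_i$.*

*Proof.* We build a decision tree whose tests are signs of linear functions, and then turn its leaves into slots.

**Peeling.** Let $T$ be a nonempty set of at most $d-1$ prompts in one leaf. No other query lies in the span of their queries. So there is a vector $a$ with $a\cdot q_i=0$ exactly when $i\in T$. There is also a vector $a'$ with $a'\cdot q_i=1$ on $T$.

For small $\varepsilon>0$, test $a+\varepsilon a'$, and on its positive side test $a-\varepsilon a'$. The prompts with signs $(+,-)$ are exactly those in $T$, and neither test vanishes on any query. We close the leaf containing $T$ and keep the other two open. Each peel thus increases the number of open leaves by one.

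**Order of peeling.** For $\ell\ge0$, give prompt $i$ level $\ell$ if $4^{\ell-1}<b_i\le4^\ell$. Prompts with $b_i=0$ have no level. Let $f_\ell$ be the number of prompts of level $\ell$ divided by $d-1$, and let $L$ be the top level. Start with one open leaf and process $\ell=L,\dots,0$ as follows.

1. While some open leaf has at least $d-1$ prompts of level $\ell$, peel off $d-1$ of them. This happens at most $f_\ell$ times.
2. Peel off the remaining prompts of level $\ell$, using at most one peel per open leaf.

Let $c_\ell$ count the open leaves afterwards. Then $c_{L+1}=1$ and $c_\ell\le2(c_{\ell+1}+f_\ell)$, so

$$c_\ell\le2^{L+1-\ell}+\sum_{j\ge\ell}2^{j+1-\ell}f_j .$$

There are at most $c_\ell$ closed leaves of level $\ell$. Give each of them $4^\ell+1$ slots, and give each final open leaf one slot. The total is at most

$$3\sum_\ell4^\ell c_\ell\le12\Bigl(4^L+\sum_j4^jf_j\Bigr)\le48\left(\max_ib_i+\frac{\sum_ib_i}{d-1}\right).$$

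If every $b_i$ is zero, use one generic test and two open leaves instead.

**Routing.** Let the tree have height $\Delta$, and let $a_\nu$ be the test at node $\nu$. For a leaf $T$, set

$$z_T=\sum_{\nu\text{ above }T}\Lambda^{\Delta-\operatorname{depth}(\nu)}\sigma_{\nu,T}\,a_\nu ,$$

where $\sigma_{\nu,T}=\pm1$ is the side of $\nu$ that contains $T$. Let $i\in T$ and $T'\ne T$. As a polynomial in $\Lambda$, the difference $q_i\cdot(z_T-z_{T'})$ has positive degree and leading coefficient $2|a_\nu\cdot q_i|$, where $\nu$ is the last common ancestor. It therefore tends to infinity with $\Lambda$. So does $q_i\cdot z_T$, whose leading term comes from the root.

**Storage.** An open leaf $T$ contains only prompts with $x_i=0$. Its slot has key $z_T$ and value $0$.

For a closed leaf of level $\ell$, put $r=4^\ell$. Each of its targets has a coefficient vector in $\mathbb R^r$ with respect to $g_1,\dots,g_r$. Choose a simplex containing these vectors in its interior. Its vertices give values $v_0,\dots,v_r$ with $x_i=\sum_j\pi_{ij}v_j$, where $\pi_{ij}>0$ and $\sum_j\pi_{ij}=1$. The queries of the leaf are independent, so we can solve $q_i\cdot\zeta_j=\log\pi_{ij}$ for $i\in T$. Use the keys $z_T+\zeta_j$.

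As $\Lambda\to\infty$, the slots of the leaf containing $i$ dominate every other term in (1). Hence $o_i\to x_i$. ∎

*Proof of Theorem 1.* Let $b_i$ be the least $b\ge0$ for which $\operatorname{span}(g_1,\dots,g_b)$ contains a correcting vector $x_i$. If zero corrects the prompt, then $b_i=0$. Otherwise $s_i\ge\log2$, and Lemma 7 gives

$$\mathbb Eb_i\le1+20(s_i+1)/\gamma^2\lesssim s_i/\gamma^2 .$$

A union bound also gives $\mathbb E\max_ib_i\lesssim s_*/\gamma^2$. Fix the $g_t$ so that the bound in Lemma 8 is at most its expectation. Correction is an open condition, so a sufficiently close approximation reproduces the corpus. ∎

### A.3 Filters with integer keys

The *mass* of a set of slots is $F(q)=\sum_je^{q\cdot z_j+\beta_j}$.

**Lemma 9.** *Let $q_1,\dots,q_n$ be independent uniform sign vectors. Fix $T\subseteq[n]$ and $1\le\lambda\le cd$, where $c$ is a small absolute constant. Except with probability $3n^2e^{-cd}$, one can efficiently construct keys and biases such that:*

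1. *$F(q_i)\in[0.9,1.25]$ for $i\in T$;*
2. *$F(q_i)\le e^{-\lambda}$ for $i\notin T$;*
3. *$\Pr[F(q)>e^{-\lambda}]\le e^{-\lambda}$ for a fresh uniform sign vector $q$.*

*The expected number of slots is $O\bigl(1+(\lambda|T|+ne^{-\lambda})/d\bigr)$. Given $n,d,\lambda$, each key and its bias take $O(d)$ bits.*

*Proof.* Call the last $D=\lfloor d/2\rfloor$ coordinates of $q$ its *content* $\bar q$, and the rest its *address*. Call the prompts in $T$ *members*. Put $m=\lfloor c_0D/\lambda\rfloor\ge1$ and $N=De^\lambda/32\ge1$, where $c_0$ is a small constant.

**Buckets.** Except with probability $n^22^{-d/2}$, all addresses are distinct. Split the prompts by successive address bits until each bucket has at most $m$ members and at most $N$ prompts.

If $X$ is binomial with mean $\mu$ and $t\ge1$, then $\Pr[X>t]\le2\,\mathbb EX(X-1)/t^2\le2\mu^2/t^2$. The expected number of splits caused by members is thus at most

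$$\sum_{j\ge0}2^j\min\{1,\,2(|T|/m)^24^{-j}\}\lesssim|T|/m .$$

The other splits contribute $O(n/N)$ in the same way. We use one slot per nonempty bucket, which gives the claimed count.

**A real solution.** Fix a bucket with member set $S$, and let $A$ have rows $\bar q_i/\sqrt D$ for the prompts in the bucket. Contents are independent of addresses. For small $c_0$, restricted isometry of order $4m$ therefore holds in all buckets, except with probability $2ne^{-c'D}$.

We follow the dual-certificate iteration of [20]. Let $r_0=\mathbf 1_S$ and $e_j=(AA^\top-I)r_j$. Let $S_j$ consist of $S$ and the $m$ largest entries of $e_j$ outside $S$, in absolute value. Put $r_{j+1}=-e_j|_{S_j}$. Restricted isometry gives $\|r_{j+1}\|\le\|r_j\|/5$.

We have $AA^\top r_j=r_j-r_{j+1}+e_j|_{S_j^c}$. The last term vanishes on $S$, and its entries are at most $\|r_{j+1}\|/\sqrt m\le5^{-j-1}$ in absolute value. Summing over $j$, the vector $x=\sum_jA^\top r_j$ satisfies

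$$Ax=1\text{ on }S,\qquad |Ax|\le\tfrac14\text{ off }S,\qquad\|x\|\le2\sqrt m .$$

The series converges geometrically, so an algorithm can truncate it with negligible error. For a large constant $K$, put $x'=K\sqrt\lambda\,x$ and $\tau=K\sqrt{\lambda D}$. Then $\bar q_i\cdot x'=\tau$ for members, and $|\bar q_i\cdot x'|\le\tau/4$ for the other prompts in the bucket. If $c_0\le1/(4K^2)$, then $\|x'\|\le\sqrt D$.

**Rounding.** Round each coordinate of $x'$ up or down by repeated partial coloring, with $\varepsilon=1/D$. When $D'$ coordinates remain fractional, use

$$t_i^2=16\log_+(32m/D')\ \text{ for members},\qquad t_i^2=16\bigl(\lambda+\log(D/D')\bigr)\ \text{ otherwise}.$$

Each group contributes at most $D'/32$ to $\sum_ie^{-t_i^2/16}$. Since $D'$ at least halves in each round, the errors $t_i\sqrt{D'}$ sum to $O(\sqrt m)$ for members and to $O(\sqrt{\lambda D})$ otherwise. We obtain $z\in\mathbb Z^D$ with $\|z\|\le2\sqrt D$, for which $|\bar q_i\cdot(z-x')|$ is at most $C_0\sqrt m$ and $C_0\sqrt{\lambda D}$ in the two cases. Here $C_0\ge1$ is absolute. Take $K=40C_0$.

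**The slot.** If the bucket has address prefix $\sigma_1,\dots,\sigma_j$, give its slot the logit

$$4\lambda\left(\frac{\bar q\cdot z}{\tau}-1\right)+\Lambda\sum_{t\le j}(\sigma_tq[t]-1),\qquad\Lambda=2d+\log n .$$

A query matches at most one prefix. The first term is always at most $d$, so the nonmatching slots have total mass at most $ne^{d-2\Lambda}\le e^{-2\lambda}$.

In the matching slot, a member's logit has absolute value at most $4\lambda C_0\sqrt m/\tau\le0.1$. Any other prompt in the bucket has $\bar q\cdot z\le\tau/2$, and so has logit at most $-2\lambda$. For a fresh query, Hoeffding's inequality gives

$$\Pr[\bar q\cdot z>\tau/2]\le e^{-K^2\lambda/32}\le e^{-\lambda}.$$

This proves (1)–(3). Finally, there are only $2^{O(d)}$ prefixes and integer vectors of norm at most $2\sqrt D$. ∎

### A.4 Random queries

*Proof of Theorem 2.*

**Codebook.** Let $c_1=\gamma^2\eta/400$, and let $L\ge1$ be least with $c_12^L\ge s_*+10$. For $1\le\ell\le L$, set

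$$\lambda_\ell=\lambda_0+4\ell+4\log\tfrac1\delta,\qquad R_\ell=\lceil e^{\eta\lambda_\ell/4}\rceil,\qquad b_\ell=\lceil2^\ell/\lambda_\ell\rceil,\qquad \alpha_\ell=\tfrac{\gamma}{20}\sqrt{\log R_\ell},$$

where $\lambda_0$ is a large constant. Since $b_\ell\le2^\ell$ and $(1+\alpha_\ell)R_\ell\le e^{\lambda_\ell/2}$,

$$\sum_\ell(1+\alpha_\ell)b_\ell R_\ell e^{-\lambda_\ell}\le\delta,\qquad\sum_\ell b_\ell R_\ell\lesssim s_*^2\delta^{-\eta}. \tag{3}$$

Level $\ell$ has $b_\ell$ *sections*, each containing $R_\ell$ independent standard Gaussian vectors $g$. Round every coordinate independently and without bias to an adjacent integer. This gives the *codewords* $\hat g$. In each section, answer $y$ *selects* the codeword whose $g$ maximizes $\langle a_y,g\rangle$.

**Evidence from selected codewords.** Fix $w\ne y$ and a level, and drop the subscript $\ell$. For a selected codeword, $Y=\langle u_w-u_y,\hat g\rangle$ has the form $-\theta X+W$. Here $\theta\in[\gamma,2]$ and $X$ is the maximum of $R$ standard normals. The Gaussian component orthogonal to $a_y$ and the rounding error together satisfy $\mathbb E[e^{tW}\mid X]\le e^{5t^2/2}$.

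Put $\mu=\sqrt{\log R}$. For large $R$ we have $\Pr[X<\mu]\le\exp(-R^{1/4})$. On that event we use Cauchy–Schwarz and the fact that $X$ dominates one standard normal. For $t\in\{\alpha,4\alpha\}$, this gives

$$\mathbb Ee^{tY}\le e^{5t^2/2}\left(e^{-t\gamma\mu}+e^{4t^2-R^{1/4}/2}\right)\le R^{-\gamma^2/40}+Re^{-R^{1/4}/2}\le\tfrac12R^{-\gamma^2/50}.$$

Let $A^\ell_w$ be the sum of $\max(\alpha Y/2,\,2\alpha Y)$ over the sections of level $\ell$, and put $A_w^0=0$. This bounds the contribution of the selected codewords for any coefficients in $[\alpha/2,2\alpha]$. Sections are independent, so for $\ell\ge1$,

$$\mathbb Ee^{2A_w^\ell}\le R^{-b\gamma^2/50}\le e^{-2c_12^\ell}. \tag{4}$$

**Leakage from other codewords.** Put

$$B_w=\sum_\ell\alpha_\ell e^{-\lambda_\ell}\sum_{\hat g\text{ in level }\ell}|\langle u_w-u_y,\hat g\rangle| .$$

Each absolute value in this sum has exponential moment at most $2e^{5/2}<25$. By (3) and Jensen's inequality,

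$$\mathbb Ee^{tB_w}\le25^{t\delta}\qquad(0\le t\le1/\delta). \tag{5}$$

**Assigning levels.** Let $\ell(i)$ be the least $\ell\ge0$ for which, with $y=y_i$,

$$\sum_{w\ne y}\frac{P_i(w)}{P_i(y)}\,e^{A_w^\ell+B_w}\le\frac12 . \tag{6}$$

By (4), (5), Cauchy–Schwarz and Markov's inequality,

$$\Pr[\ell(i)>0]\le\min\{1,10(e^{s_i}-1)\}\le11\bigl(1-P_i(y_i)\bigr),$$

$$\Pr[\ell(i)>\ell]\le10(e^{s_i}-1)e^{-c_12^\ell}\qquad(\ell\ge1).$$

So every prompt receives a level at most $L$, except with probability $10e^{-10}$.

Charge a prompt of level $\ell\ge1$ the amount $b_\ell\lambda_\ell\lesssim2^\ell+\log(1/\delta)$, and charge level zero nothing. Summing the tail bounds gives an expected charge $\lesssim s_i+(1-P_i(y_i))\log(1/\delta)$.

**Building the cartridge.** For each codeword $\hat g$ of level $\ell$, let $T$ be the set of level-$\ell$ prompts whose answers select it. This set does not depend on the queries. Apply Lemma 9 to $T$ and $\lambda_\ell$, obtaining a mass $F_{\hat g}$. Put $\kappa=2^{-L}/10$. Add $\log\kappa$ to the biases of these slots, and give them all the value $\alpha_\ell\hat g/\kappa$. The head then outputs

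$$o(q)=\frac{\sum_{\hat g}\alpha_\ell F_{\hat g}(q)\,\hat g}{1+\kappa\sum_{\hat g}F_{\hat g}(q)} .$$

At a corpus query, the denominator lies in $[1,1.15]$. The codewords selected at level $\ell(i)$ therefore have coefficients in $[\alpha_\ell/2,2\alpha_\ell]$. Every other codeword has a coefficient in $[0,\alpha_\ell e^{-\lambda_\ell}]$. Hence

$$\langle u_w-u_{y_i},o_i\rangle\le A^{\ell(i)}_w+B_w,$$

and (6) shows that the corpus is reproduced.

**Size.** By Lemma 9, the charges and (3), the expected number of slots is

$$\lesssim\frac{H+k\log(1/\delta)+\delta n}{d}+s_*^2\delta^{-\eta}.$$

By Markov's inequality, it is at most $200$ times its expectation with probability at least $0.995$. The assumption on $d$ gives $\lambda_L\le cd$. It also allows a union bound showing that, with probability at least $0.999$, all filters succeed and all codewords have norm at most $3\sqrt d$. A slot is then specified by $L$, its level, an address prefix and two integer vectors of norm $O(\sqrt d)$. This takes $O(d)$ bits. ∎

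*Proof of Theorem 5(a).* We may assume $M\delta\le1$. Condition on a successful run for the corpus containing prompt $i$. The query $q_i$ is independent of the other cartridges. By Lemma 9(3) and (3), the unconditional probability that some filter in another cartridge exceeds its threshold $e^{-\lambda_\ell}$ at $q_i$ is at most $M\delta$.

Outside this event, the denominator is at most $1.2$, so the coefficient bounds above still hold. Each exponent in (6) grows by at most $B'_w$, the sum of the leakage terms of the other codebooks. Those codebooks are independent of the run on which we conditioned. By (5),

$$\mathbb Ee^{B'_w}\le25^{M\delta}\le1+24M\delta .$$

The left side of (6) thus increases by a nonnegative amount of expectation at most $12M\delta$. An error requires an increase of at least $1/2$, which has probability at most $24M\delta$. Adding the two probabilities gives $25M\delta$. ∎

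### A.5 Lower bounds

*Proof of Theorem 3.* Each cartridge reproduces at most one answer sequence. A sequence with $H\ge B\log2+t$ has probability $e^{-H}\le2^{-B}e^{-t}$. Sum over the cartridges.

For the second statement, use as variables the entries of the values and the exponentials of the biases and key entries. After clearing positive denominators, each of the at most $nV^2$ score differences is a polynomial of degree $O(pdQ)$ in $p(2d+1)$ variables. The sign-pattern bound limits the number of reproducible sequences to $2^{O(pd\log(pdnVQ))}$. The first argument now applies. ∎

*Proof of Proposition 4.* Fix $p$ keys. The answer is determined by the sign of $\sum_jc_je^{q\cdot z_j}$, where $c_j=e^{\beta_j}\langle u_1-u_2,v_j\rangle$. This is a linear threshold function of $p$ fixed features, as is the answer of linear attention with $p$ features. By Sauer's lemma, such functions realize at most $(en/p)^p$ labelings. There are at most $(en/p)^p$ choices of keys. For $p\le n/20$, the product is at most $(20e)^{n/10}<1.5^n$, out of $2^n$ equally likely labelings. ∎

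*Proof of Theorem 5(b).* We use the truncation argument from soft covering [21]. Let $C_m$ be the code of corpus $m$, and let $X$ be a uniformly chosen triple from that corpus. Its triples $X_1,\dots,X_n$ are independent, so in nats

$$I(C_m;X)\le\frac1n\sum_iI(C_m;X_i)\le\frac Bn .$$

Let $L_m$ be the density of $(C_m,X)$ with respect to the product of its marginals. Since $t\log(1/t)\le1$, the expectation of $\log_+L_m$ under the joint law is at most $B/n+1$. Under that law, therefore,

$$\Pr[L_m>\sqrt M]\le\pi:=\frac{2(B/n+1)}{\log M}.$$

Now draw $X$ from a uniformly chosen corpus. The law of $(C_1,\dots,C_M,X)$ has density $\frac1M\sum_mL_m(C_m,X)$ with respect to the law in which all these variables are independent. Under the independent law and given $X$, the $L_m$ are independent with mean $1$.

Split each $L_m$ according to whether it exceeds $\sqrt M$. The large part has expectation at most $\pi$, and the small part has second moment at most $\sqrt M$. The total variation distance between the two laws is thus

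$$\frac12\,\mathbb E\left|\frac1M\sum_mL_m-1\right|\le\pi+\frac12M^{-1/4}.$$

Under the independent law, the codes carry no information about $X$, so the decoder's accuracy is at most $\alpha$. Adding the distance proves the claim. ∎

*Proof of Corollary 6.* Since $s_i\ge1-\max_wP_i(w)$, we have $h\ge0.1$. Also $\Pr[s_i>\log V+t]\le e^{-t}$. Chebyshev's inequality and a union bound then give $nh/2\le H\le2nh$ and $s_*=O(\log n)$ with probability $1-o(1)$.

For the upper bound, take $\delta=1/(2500M)$, and choose $\eta$ so that $\delta^{-\eta}\lesssim n^{1/4}$. Theorem 2 uses

$$O\bigl(nh+n\log M+n^{3/4}\log^2n\bigr)=O\bigl(n(h+\log M)\bigr)$$

bits. Return the empty cartridge if the run fails or exceeds this budget. By Theorem 5(a), the concatenation has error at most $0.02+o(1)$.

For the lower bound, condition on the queries and the $P_i$. Theorem 3 with $t=1$ gives $B\gtrsim nh$. In Theorem 5(b) we have $\alpha\le0.9$, so accuracy $0.95$ forces $B\gtrsim n\log M$ once $M$ exceeds an absolute constant. For smaller $M$, we already have $\log M\lesssim h$. ∎
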